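# Cartels and bargains among patient Q-learners with thin-tailed exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study independent memoryless Q-learners in a finite game as their discount factors approach one. An action whose Q-value trails the best by $y$ is tried with probability about $e^{-y^p}$, where $p>1$. I assume either that one profile holds every player to her maximin payoff, as in standard oligopolies, or that the learning rates are far enough apart. For large $p$, the learners form a coalition that can guarantee its members the largest equal weighted gain against outsiders, so the cartel may be partial. In two-player games, and in symmetric aggregative games with equally weighted learners, every $p>1$ gives each player at least her egalitarian bargaining payoff, up to a loss that vanishes with noise and impatience. In particular, any number of such symmetric firms in logit or linear Bertrand competition earn the profit of the best common price. The results hold almost surely from every initial condition. Probit exploration secures an explicit fraction of the gain. The egalitarian guarantee is false for logit exploration, $p=1$.

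## 1. Introduction

While simulations show that Q-learning algorithms often collude (Waltman and Kaymak, 2008; Calvano et al., 2020), theory says little about which agreement they reach. Dolgopolov (2024) characterizes long-run play in the prisoner's dilemma, where only one agreement is available. In a market the price, the division of profit and the membership of the cartel must all be determined. The 2021 version of that paper ends by proposing an extension to Bertrand competition, and notes that its argument can fail when products are differentiated. This paper treats games with any finite number of players and actions.

The algorithm is ordinary discounted Q-learning, with real-valued estimates and no memory of past actions. Each learner sees only her own action and payoff. I make three substantive assumptions.

- The learners are patient.
- Exploration has a thinner tail than under the logit rule. Probit is an example.
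- Some profile holds everybody to her maximin payoff, in which case the learning rates are arbitrary. Games without such a profile are covered when the learning rates are far enough apart.

Measure a player's gain from her maximin payoff, in units of her exploration scale times her impatience. For each coalition, take the largest gain that it can guarantee to all its members with pure actions, whatever the outsiders do. Theorem 1 shows that play concentrates on coalitions whose guarantee is within an explicit factor of the best. Under the power version of the softmax rule, this factor tends to one as the tail gets thinner.

Theorem 2 removes the factor, for every $p>1$, in a class of *balanced* games. This class contains all two-player games and all symmetric aggregative games with equally weighted learners. Under the power rule, every player then obtains at least the egalitarian gain, the pure-profile version of the proportional solution of Kalai (1977). Under probit she obtains an explicit fraction of it. Proposition 1 shows that the requirement $p>1$ cannot be relaxed to $p=1$.

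The reason is a difference of scales. The Q-values of a learner with discount factor $\delta$ are of order $1/(1-\delta)$, and an abandoned action keeps its old value. If an agreement starts at the bottom of a price war, the abandoned actions soon trail by the gain divided by $1-\delta$. The logarithm of its lifetime is then of order $(1-\delta)^{-p}$. A price war among learners who are nearly indifferent takes only about $1/(1-\delta)$ small experiments, which is cheap by comparison. The main difficulty is to show that a poor agreement ends in such a war. One player's experiments need not dislodge the others, and the war needs all of them at once.

The closest studies use stochastic stability on a finite grid of Q-values. Xu and Zhao (2026) prove that two discounted ε-greedy learners return to Nash equilibrium in Bertrand-style games. They leave aside exploration whose order of magnitude depends on the Q-values, noting its difficulty with more than two actions. Liu, Xu and Zhao (2026) give conditions under which one period of memory yields a positive frequency of cooperation in the prisoner's dilemma. Other results on collusion use a fluid limit (Banchio and Mantegazza, 2022), self-play from optimistic initial values (Bertrand et al., 2025), or local convergence (Askenazi-Golan et al., 2024).

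Efficient or egalitarian outcomes are known to be selected by other processes (Karandikar et al., 1998; Young, 1998; Marden, Young and Pao, 2014; Jindani, 2022). Wang and Wu (2026) obtain max–min selection and near-monopoly profits from players who test beliefs about their opponents and explore at a prescribed decreasing function of their value. I borrow from this literature the idea that the worst-off player ends an agreement. A Q-learner, however, has no beliefs and reacts only to differences between her estimates, so the threat point has to emerge from learning. Its link with maximin payoffs goes back to Sarin and Vahid (1999). The coalitional guarantee is that of Aumann (1961), and maximizing its equal share resembles the first step of the constructions of Farrell and Scotchmer (1988) and Dutta and Ray (1989).

The proofs follow Dolgopolov, who builds on Newton and Sawa (2015), in comparing all states with a central one. My central states are those at which every player is nearly indifferent among all her actions. In place of spanning trees I balance stationary flows, which captures the step-by-step effect of Ellison (2000) without a grid.

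The next section introduces the game and the learners. I then prove the general results, apply them to dilemmas and oligopolies, and conclude with their limits.

## 2. Preliminaries

### 2.1. The game

There are $n\ge2$ players. Player $i$ has a finite action set $A_i$, with $2\le |A_i|\le M$, and a deterministic payoff $\pi_i(a)$, $a\in A=\prod_iA_i$. She also has a weight $w_i>0$, determined below by her algorithm. Her maximin payoff, her *gain* and the *egalitarian gain* are

$$d_i=\max_{b\in A_i}\min_{x\in A_{-i}}\pi_i(b,x),\qquad e_i(a)=\frac{\pi_i(a)-d_i}{w_i},\qquad \rho=\max_a\min_i e_i(a)\ge0 .$$

Fix $E\ge1$ with $|e_i|\le E$ for all $i$.

A *block* is a product $B=\prod_iB_i$ of nonempty sets $B_i\subseteq A_i$. Its *members* are the players with $B_i\ne A_i$. Player $i$'s guarantee in $B$, and the *depth* of a block $B\neq A$, are

$$s_i(B)=\max_{b\in B_i}\min_{x\in B_{-i}}e_i(b,x),\qquad D(B)=\min_{i:\,B_i\ne A_i}s_i(B).$$

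Restricting each member to an action that attains $s_i(B)$ does not reduce the depth. Therefore

$$\max_{B\ne A}D(B)=\max_{S\ne\emptyset}\ \max_{a_S}\ \min_{i\in S}\ \min_{a_{-S}}e_i(a_S,a_{-S})\ \ge\rho. \tag{1}$$

### 2.2. Learning dynamics

After profile $a$ is played, player $i$ changes only the Q-value of her own action:

$$Q_i^{a_i}\leftarrow(1-\alpha_i)Q_i^{a_i}+\alpha_i\Big(\pi_i(a)+\delta_i\max_bQ_i^b\Big).$$

The learning rates $\alpha_i\in(0,1]$ are fixed, and $\alpha=\min_i\alpha_i$. I write $1-\delta_i=\eta_i=r_i\eta$ with fixed $r_i>0$, and let $\eta\to0$.

Given the past, the players choose independently. Player $i$ chooses $b$ with probability $P_i(b\mid Q_i/(\sigma_i\beta))$. Here $\sigma_i>0$ is her exploration scale and $\beta\in(0,1]$ is a common noise level. Her weight is $w_i=\sigma_ir_i$.

**Assumption 1** (Thin tails). The rules $P_i(\cdot\mid u)$ are continuous in $u\in\mathbb R^{A_i}$. There are constants $p>1$, $C$ and $0<\kappa_1\le\kappa_2\le\dots\le1$ such that:

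(i) For each $\xi>0$ there is $c_\xi>0$ with $P_i(b\mid u)\ge c_\xi\exp\big(-(1+\xi)(\max u-u_b)^p\big)$.

(ii) If $y>0$ and at least $m$ coordinates of $u$ are at least $u_b+y$, then $P_i(b\mid u)\le C\exp(-(\kappa_my)^p)$.

I call the rules *exact* if $\kappa_1=1$. There are three leading examples.

- The *power rule* $P_i(b\mid u)\propto\exp(-(\max u-u_b)^p)$ is exact. At $p=1$ it would be logit. At $p=2$ it is a fixed-scale version of Maillard sampling (Bian and Jun, 2022).
- Maximizing $u_b$ plus an independent nonnegative bonus with tail $e^{-y^p}$ is exact.
- *Probit*, with independent $N(0,1/2)$ shocks, has $p=2$ and $\kappa_m=\sqrt{m/(m+1)}$. For (i), let the shock of $b$ exceed $\max u-u_b$ while all others are negative. For (ii), the shock of $b$ must exceed the mean of $m$ other shocks by $y$, and this difference has variance $(m+1)/(2m)$.

The benchmark for all results is

$$R=\max_{B\ne A}\ \min_{i:\,B_i\ne A_i}\kappa_{|B_i|}\,s_i(B)\ \ge\kappa_1\rho .$$

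For exact rules $R$ equals (1).

**Assumption 2** (Reachable threat, with tolerance $\varepsilon>0$). One of the following holds.

(a) There is a *punishing profile* $z$, meaning that $\pi_i(b,z_{-i})\le d_i$ for all $i$ and $b$.

(b) $\alpha_i\le\chi\alpha_{i+1}$ for all $i<n$. The constant $\chi\in(0,1)$ is fixed in the proof of Lemma 5 and depends only on $\varepsilon,n,M,E$ and the $r_i$.

Under (a) the assumption holds for every tolerance. Condition (a) is satisfied whenever each player has one action that is always worst for all the others, such as her largest output.

It is convenient to use the *values* $q_i^b=(\eta_iQ_i^b-d_i)/w_i$. The *state* is the vector of all values. Put $v_i=\max_bq_i^b$ and $L_i=\min_bq_i^b$. The *gap* of $b$ is $v_i-q_i^b$, and $b$ is *greedy* if its gap is zero. An update moves the played value a fraction $\alpha_i$ of the way to the *target*

$$(1-\eta_i)v_i+\eta_ie_i(a).$$

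A gap $g$ is a difference of $g/(\eta\beta)$ in the argument of $P_i$. I write $\Lambda=(\eta\beta)^{-p}$.

Fix a maximin action $b_i^0$ for each player. Let $X$ be the compact set of states with $-2E\eta_i\le q_i^b\le2E$ and $q_i^{b_i^0}\ge-E\eta_i$ for all $i,b$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$ and are uniform over $X$ and $\beta$.

On $X$ the target is within $3E\eta_i$ of $v_i$. This gives the first three facts below. The fourth holds at every state, because $v_i$ is at least the played value.

- **(F1)** In one period $v_i$ changes by at most $3E\alpha_i\eta_i$.
- **(F2)** A value that falls ends at or above its target, and hence at or above $v_i-3E\eta_i$.
- **(F3)** The gap $g$ of the played action becomes at most $(1-\alpha_i)g+O(\eta)$. Other gaps change by $O(\eta)$.
- **(F4)** If $e_i(a)\ge\ell$, the played value $q$ becomes at least $q+\alpha_i\eta_i(\ell-q)$.

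Player $i$'s *long-run gain* is $\bar e_i=\liminf_TT^{-1}\sum_{t<T}e_i(a_t)$. Throughout, $\mu$ ranges over stationary distributions on $X$. I do not need uniqueness.

**Lemma 1.** *From any initial Q-values, almost surely, the state enters $X$ and stays there, every weak limit point of its empirical distribution is stationary, and*

$$\bar e_i\ge\inf_\mu\int v_i\,d\mu-C_*\beta .$$

*The constant $C_*$ depends only on the choice rules and the $r_i$.*

*Proof.* The update formula and (F4) show that $X$ is invariant. From any start the values stay bounded, so every action is played infinitely often. By (F4), $\liminf q_i^{b_i^0}\ge0$. Hence the targets, and so all values, have lower limit at least $-E\eta_i$. If $\bar v=\limsup v_i$, each value has upper limit at most $(1-\eta_i)\bar v+\eta_iE$, so $\bar v\le E$. Thus the state enters $X$.

The transition kernel maps continuous functions to continuous functions. The martingale strong law, applied to a countable dense set of such functions, gives the second claim, as in Breiman (1960).

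If $g$ is the gap of the action played, then $\sum_bq_i^b$ changes by

$$\alpha_i\big(g+\eta_i(e_i(a)-v_i)\big). \tag{2}$$

The sum is bounded, so the time average of (2) tends to zero. By Assumption 1(ii), the conditional mean of $g$ is at most a constant times $\eta\beta$. Another use of the strong law finishes the proof. ∎

### 2.3. Rarity and cost

**Definition 1.** The *rarity* of an event $U$ of the stationary process is

$$J(U)=\liminf_{\eta\to0}\ \inf_{\beta,\mu}\ -\Lambda^{-1}\log \Pr\nolimits_\mu(U)\in[0,\infty].$$

A set of states is identified with the event that the current state lies in it. The event $\operatorname{exit}U$ is that the current state lies in $U$ and the next one does not.

The rarity of a finite union is the smallest rarity of its parts. If $J(U)>0$, then $\mu(U)\to0$ uniformly in $\beta$ and $\mu$.

**Definition 2.** A *path* is a finite sequence of profiles played from a given state. Its *cost* is the sum, over periods and players, of the $p$-th power of the gap of the action played. A set $U$ *leads to* $U'$ *at cost* $c$ if from every state of $U$ some path of length $O(1/\eta)$ and cost at most $c+o(1)$ ends in $U'$.

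**Lemma 2.** *If $U$ leads to $U'$ at cost $c$, then $J(U)\ge J(U')-c$. If the sets are also disjoint, then $J(U)\ge J(\operatorname{exit}U')-c$.*

*Proof.* For each $\xi>0$, Assumption 1(i) gives the path a probability of at least

$$\exp\big(-O(1/\eta)-(1+\xi)\Lambda(c+o(1))\big).$$

Since $p>1$, we have $1/\eta=o(\Lambda)$. The stationary process visits $U'$ within $T=O(1/\eta)$ periods with probability at most $(T+1)\mu(U')$. This proves the first claim. If the sets are disjoint, the path must enter $U'$ from outside. In a stationary process, entering and leaving a set have the same probability, which proves the second. ∎

## 3. General results

### 3.1. Cheap paths

The first step shows that actions with small gaps can be kept available at almost no cost.

A *round* on a block $B$ is a sequence of periods, of length bounded independently of $\eta$, in which each player $i$ uses only actions in $B_i$ and uses each at least once. A *sweep* is a round of $M$ periods. A *warm-up* is $\lceil\eta^{-1/2}\rceil$ sweeps. By (F1), a warm-up changes each $v_i$ by $o(1)$. Put $C_0=nM/\alpha$.

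**Lemma 3.** *Suppose that all actions in $B$ have gaps at most $\gamma+o(1)$. Play a warm-up followed by $O(1/\eta)$ rounds on $B$, or any initial part of such a path. The cost is at most $C_0\gamma^p+o(1)$. The gaps of actions in $B$ remain at most $\gamma+o(1)$, and they are $O(\eta)$ after the warm-up.*

*If one player instead plays greedily throughout, no condition on her gaps is needed for the cost bound or for the claims about the other players.*

*Proof.* By (F3), a round takes a gap $g$ to at most $(1-\alpha)g+O(\eta)$, and within the round the gap is at most $g+O(\eta)$. During round $t=0,1,\dots$ the gaps are therefore at most $(1-\alpha)^t(\gamma+o(1))+O(\eta)$.

By Minkowski's inequality and $\sum_t(1-\alpha)^{tp}\le1/\alpha$, the warm-up costs at most $C_0\gamma^p+o(1)$. The remaining rounds cost $O(\eta^{p-1})$. Greedy actions cost nothing. ∎

**Lemma 4** (Pushing a player down). *Fix a player $k$, a block $B$, a level $\ell\ge s_k(B)$ and $\zeta>0$. Suppose that the other players' actions in $B$ have gaps at most $\gamma+o(1)$. There is a path as in Lemma 3, with $k$ greedy, which ends as soon as $v_k\le\ell+\zeta$ or an action outside $B_k$ is greedy for $k$. Moreover:*

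*(i) After the warm-up it lasts at most $C'/(\alpha_k\eta)$ periods, where $C'$ depends only on $\zeta,M,E,r_k$.*

*(ii) No gap of $k$ ends more than $o(1)$ above its initial size.*

*(iii) Values of $k$ that start at or below $\ell$ are unchanged, and her other values stay above $\ell$.*

*Proof.* Let $N=\lceil(3EM+1)/\zeta\rceil$. After the warm-up, let each round consist of a sweep and $N$ further periods. In each further period $k$ plays a greedy action $b\in B_k$, and the others play some $x\in B_{-k}$ with $e_k(b,x)\le\ell$.

The value played by $k$ rises by at most $3E\alpha_k\eta_k$ in a period of the sweep. It falls by at least $\zeta\alpha_k\eta_k$ in each further period. Thus $\sum_bq_k^b$ falls by at least $\alpha_k\eta_k$ per round. Since this sum is bounded on $X$, the path ends and (i) holds.

Because $k$ is greedy, at most one of her values at a time can exceed the level of $v_k$ at the start of a round. The $N$ further periods remove any such excess. So $v_k$ does not increase over a complete round, and its final level is at most $o(1)$ above any earlier level. An unplayed action keeps its value. A played action ends within $O(\eta)$ of the level of $v_k$ at its last play. This gives (ii).

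Finally, only values above $\ell+\zeta$ are played, and they move by $O(\eta)$. This gives (iii). ∎

Let $G(\gamma)$ be the set of states at which every action of every player has gap at most $\gamma$. These are the central states. They are rare because they lead cheaply to a long-lived agreement.

**Lemma 5.** *Under Assumption 2 with tolerance $\varepsilon\in(0,R)$, for every $\gamma>0$,*

$$J(G(\gamma))\ge(R-\varepsilon)^p-(n+1)C_0\gamma^p .$$

The bound is continuous in $\gamma$, so it also applies to states with gaps at most $\gamma+o(1)$.

*Proof.* Put $\zeta=\varepsilon/4$.

*Step 1. At cost $nC_0\gamma^p$, the set $G(\gamma)$ leads to states with all gaps at most $\gamma+o(1)$ and all $v_i\le2\zeta$.*

Under (a), warm up on $A$. Then repeat the following round as long as $V=\max_iv_i$, measured at the start of the round, exceeds $\zeta$. For each $i$ and each $b\ne z_i$ in turn, play $(b,z_{-i})$ once and then play $z$ for $\lceil3E/\zeta\rceil+1$ periods.

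If a player's values are all at most $V$ and her gain is nonpositive, her played value becomes at most $V-\zeta\alpha_i\eta_i$. This applies to the deviator. The deviation can lift another player's value of $z_k$ to at most $V+3E\alpha_k\eta_k$. While that value exceeds $V$, each play of $z$ lowers it by at least $\zeta\alpha_k\eta_k$. So the plays of $z$ bring every $q_k^{z_k}$ to at most $V-\zeta\alpha_k\eta_k$ before the next deviation. Each round therefore lowers $V$ by at least $\zeta\min_i\alpha_i\eta_i$, and Lemma 3 applies.

Under (b), apply Lemma 4 with $B=A$ and $\ell=0$ to players $1,\dots,n$ in this order. All gaps remain at most $\gamma+o(1)$ at the end of each push. After her own push, player $i$ has $v_i\le\zeta$. By (F1) and Lemma 4(i), the later pushes raise $v_i$ by at most $3Er_inC'\chi+o(1)$, where $C'$ is the largest of the constants in that lemma. Choose $\chi$ so that $3Er_inC'\chi\le\zeta/2$ for all $i$.

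*Step 2. Entering an agreement.* Let $B$ attain $R$. For each member $i$, let $b_i$ attain $s_i=s_i(B)\ge R$. Let $Z$ be the set of states at which every member has

$$q_i^{b_i}\ge s_i-\zeta,\qquad q_i^b\ge s_i-2\zeta\ \ (b\in B_i),\qquad q_i^b\le2\zeta\ \ (b\notin B_i).$$

The states reached in Step 1 lie outside $Z$. From them, play a warm-up and $O(1/\eta)$ sweeps on $B$. By (F4) the first inequality eventually holds. Lemma 3 then gives the second. The third holds because those actions are not played. The cost is $C_0\gamma^p$.

By (F4) and (F2), no profile in $B$ takes the state out of $Z$. An exit therefore requires a member to play an action that trails $|B_i|$ others by at least $s_i-\varepsilon$. Assumption 1(ii) gives $J(\operatorname{exit}Z)\ge(R-\varepsilon)^p$. Apply Lemma 2 to both steps. ∎

### 3.2. The coalition that forms

Say that a block $B\ne A$ *secures* a state *at level* $\theta$ if $D(B)>\theta$ and every action outside $B$ has gap greater than $\theta$. At such a state the members have abandoned their outside actions, and each can guarantee a gain above $\theta$ while the others do the same.

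**Theorem 1.** *Let Assumption 1 hold, and let Assumption 2 hold with tolerance $\varepsilon\in(0,R)$. Fix*

$$0<\theta<\lambda(R-\varepsilon),\qquad\text{where }\lambda=\Big(\frac{\alpha}{2n^2M^2}\Big)^{1/p}.$$

*For each $\varepsilon'>0$ there is $\eta_0>0$ such that the following hold almost surely, for all $\eta<\eta_0$, all $\beta\in(0,1]$ and all initial Q-values.*

*(i) In a long-run fraction of at least $1-\varepsilon'$ of periods, some block secures the state at level $\theta$ and contains the profile played.*

*(ii) A player who is a member of every block of depth greater than $\theta$ has $\bar e_i\ge\theta-\varepsilon'-C_*\beta$.*

*Proof.* Let $U$ be the closed set of states that no block secures at level $\theta$. Start in $U$, and let $B$ consist of the actions with gap at most $\theta$. I enlarge $B$ one action at a time, keeping its gaps at most $\theta+\zeta+o(1)$ for a small $\zeta>0$.

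Suppose $B\ne A$. Every action outside $B$ had gap above $\theta$ at the starting state. That state is not secured, so $D(B)\le\theta$. Choose a member $k$ with $s_k(B)\le\theta$ and apply Lemma 4 with $\ell=\theta$.

At the end of the push, either an action outside $B_k$ has gap zero, or $v_k\le\theta+\zeta$. In the second case all of $k$'s gaps are at most $\theta+\zeta+o(1)$, because her values are at least $-O(\eta)$. Either way an action can be added to $B_k$. The bound on the old gaps is preserved by Lemmas 3 and 4(ii).

After at most $n(M-1)$ pushes, $B=A$. Lemmas 2 and 5 give

$$J(U)\ge(R-\varepsilon)^p-(nM+1)C_0(\theta+\zeta)^p.$$

This is positive for small $\zeta$, because $(nM+1)C_0\le\lambda^{-p}$.

Since $U$ is closed, Lemma 1 bounds its long-run frequency by $\sup_\mu\mu(U)=o(1)$. At a secured state, the probability of playing outside the securing block is $o(1)$ by Assumption 1(ii). The martingale strong law gives (i). Every member of a securing block has $v_i\ge\theta-O(\eta)$, so Lemma 1 gives (ii). ∎

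Under the power rule neither $R$ nor $\chi$ depends on $p$, and $\lambda\to1$ as $p\to\infty$. There are finitely many blocks. For small $\varepsilon$ and large $p$, one can therefore take $\theta$ above every depth smaller than $R$. Only the deepest blocks remain, and the members of each form a coalition that attains (1).

This coalition can exclude players. Let players 1 and 2 each have the actions *quit*, *exclude* and *include*, and let player 3's action be irrelevant. The payoffs are $(3,3,0)$ if both exclude, $(2,2,1)$ if both include, and zero otherwise. Take unit weights. Both quitting is a punishing profile, $\rho=1$ and $R=3$. In the only block of depth above 2, both players exclude. For large $p$, player 3 therefore earns almost nothing.

### 3.3. Balanced games

In that example, player 3 can neither hurt the cartel nor share in its gain. The next condition requires that a player can always do one or the other. For $x\in A_{-j}$, let

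$$h_j(x)=\max_{k\ne j}\ \max_{b\in A_k}\ \min_{b'\in A_j}e_k(b,b',x_{-jk}).$$

Player $j$ can hold any one rival to this gain while the remaining players stay at $x$.

**Definition 3.** The game is *$\omega$-balanced* if, for every $j$ and every $\ell>0$, there is $b^*\in A_j$ such that $e_j(b^*,x)\ge\ell$ whenever $h_j(x)\ge\ell+\omega$. It is *balanced* if this holds with $\omega=0$.

Theorem 1 loses the factor $\lambda$ because it pays for every large experiment on a path. The next lemma pays for only one, since a stale value that has been raised stays raised until all of the player's values come close together. For a mesh $\nu>0$, write

$$F_j(y)=\{y-\nu\le L_j\le v_j\le y+2\nu\}.$$

**Lemma 6.** *For $\theta\ge y-\nu$,*

$$J(y-\nu\le L_j\le y,\ v_j\le\theta)\ge J(F_j(y))-(\theta-y+\nu)^p .$$

*Proof.* Let $U$ be the set on the left, and let

$$f=\mathbf 1\{L_j\ge y-\nu\}\sum_b\min\{q_j^b-y+\nu,\ 2\nu\}\in[0,2M\nu].$$

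For small $\eta$, the function $f$ cannot fall from a state outside $F_j(y)$. Indeed, either $L_j<y-\nu$ and $f=0$, or $v_j>y+2\nu$ and the target exceeds $y+\nu$.

On $U\setminus F_j(y)$, playing the lowest action raises $f$ by at least $\alpha\nu$. That action has gap at most $\theta-y+\nu$. The stationary mean change of $f$ is zero, so for every $\xi>0$,

$$\alpha\nu\,c_\xi\, e^{-(1+\xi)\Lambda(\theta-y+\nu)^p}\,\mu(U\setminus F_j(y))\le2M\nu\,\mu(F_j(y)).$$

The claim follows. ∎

The next lemma passes from one player to the others. If all of one player's values are near $y$, then, at little cost in rarity, either the state is central or some player is near $y$ with a stale value well below it.

**Lemma 7.** *Let Assumption 2 hold with tolerance $\varepsilon\in(0,R)$. Let $0<\tau\le1/4$ and $\zeta=\tau^2$, and suppose that the game is $\zeta$-balanced. Put $C_1=(2n+1)2^pC_0+1$. There is a mesh $\nu\le\zeta$ such that, for all $j$ and $y\ge0$,*

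$$J(F_j(y))\ge\min\Big\{(R-\varepsilon)^p-C_1\tau^p,\ \ \min_kJ(v_k\le y+3\zeta,\ L_k\le y-\tau)-C_1\zeta^p\Big\}.$$

*Proof.* Put $c=(\kappa_1\zeta)^p/2$. Choose an integer $K\ge1$ with $Kc\ge R^p$. Then choose $\nu$ with $3K\nu\le\zeta/2$ and $C_0(3\nu)^p\le c$. For $t=0,\dots,K$, let $y_t=y+3t\nu$ and $F^t=F_j(y_t)$.

Take $b^*$ from Definition 3 for $\ell=y+\zeta$. Call $x\in A_{-j}$ *hard* if $e_j(b^*,x)<y+\zeta$. A hard profile has $h_j(x)<y+2\zeta$. Let $H$ be the set of states at which all actions of some hard profile have gaps at most $\zeta$. Put $J_H=\min_tJ(F^t\cap H)$.

*Step 1. $J(F^0)\ge\min\{J_H-c,\ R^p\}$.*

Fix $t<K$ and let

$$U=\{q_j^{b^*}\ge y_{t+1},\ L_j\ge y_{t+1}-\nu\}.$$

This set is disjoint from $F^t$. At a state of $F^t\setminus H$, a greedy profile $x$ of the opponents is not hard. Play a warm-up and $O(1/\eta)$ sweeps on $A_j\times\{x\}$. By (F4), the value of $b^*$ rises above $y+\zeta/2\ge y_{t+1}$. By Lemma 3, all gaps of $j$ become $O(\eta)$. So $F^t\setminus H$ leads to $U$ at cost $c$.

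By (F2), the state can leave $U$ only if $b^*$ is played with a target below $y_{t+1}$. On $U$ we have $v_j\ge y_{t+1}$, and the target is a convex combination of $v_j$ and the realized gain. An exit therefore requires $v_j<y_{t+1}+O(\eta)$ and a gain below $y_{t+1}$. That is, the state must be in $F^{t+1}$ and a hard profile must be played.

Outside $H$, playing a hard profile requires an action with gap above $\zeta$. This has probability $O(e^{-2c\Lambda})$. Hence

$$J(\operatorname{exit}U)\ge\min\{J_H,\ J(F^{t+1})+2c\}.$$

By Lemma 2, $J(F^t)\ge\min\{J_H-c,\ J(F^{t+1})+c\}$. Iterating from $J(F^K)\ge0$ proves the step.

*Step 2. A bound on $J_H$.*

Start in $F^t\cap H$, with a hard profile $x$ whose gaps are at most $\zeta$. All gaps of $j$ are at most $3\nu\le\zeta$. There are two cases.

(1) Some $k\ne j$ has $L_k\le y-\tau$. The block $B=A_j\times A_k\times\{x_{-jk}\}$ has $s_k(B)\le h_j(x)<y+2\zeta$. Apply Lemma 4 with $\ell=y+2\zeta$. At cost $C_0\zeta^p$ we reach a state with $v_k\le y+3\zeta$, and still $L_k\le y-\tau$.

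(2) Every $k\ne j$ has $L_k>y-\tau$. Push these players down one after another with the same $\ell$. In the block used to push $k$, give the full action set to $j$, to $k$ and to the players already pushed. Give each remaining player $i$ only $x_i$. Again $s_k(B)\le h_j(x)$.

Until her turn, player $i$ plays only $x_i$. Her other values are unchanged, so $v_i>y-\tau$, and (F2) gives $L_i\ge y-\tau-O(\eta)$. By Lemma 4(iii), after her turn all her gaps are at most $\tau+3\zeta+o(1)$. Lemma 3 preserves this bound during the later pushes. As $\tau+3\zeta<2\tau$, we reach $G(2\tau)$ at cost $nC_0(2\tau)^p$.

Lemmas 2 and 5 now give

$$J_H\ge\min\Big\{(R-\varepsilon)^p-(2n+1)C_0(2\tau)^p,\ \ \min_kJ(v_k\le y+3\zeta,\ L_k\le y-\tau)-C_0\zeta^p\Big\}.$$

Combine this with Step 1 and $c\le\zeta^p\le\tau^p$. ∎

**Theorem 2.** *Let Assumption 1 hold with any $p>1$, let Assumption 2 hold with tolerance $\varepsilon>0$, and let the game be balanced. There is $\eta_0>0$ such that, for all $\eta<\eta_0$, all $\beta\in(0,1]$ and all initial Q-values, almost surely*

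$$\bar e_i\ge R-2\varepsilon-C_*\beta\qquad\text{for every player }i .$$

*The same holds in an $\omega$-balanced game if $\omega$ is below a positive threshold that depends only on $\varepsilon,p,n,M,E$ and $\alpha$.*

*Proof.* Put $\theta=R-3\varepsilon/2$. If $\theta\le0$, the claim follows from Lemma 1 and $v_i\ge-O(\eta)$. Otherwise let

$$I=(R-\varepsilon)^p-C_1\tau^p,\qquad\Gamma=(1+8\tau)^p+C_1(2\tau)^p .$$

Choose $\tau\le1/4$ so small that $I>\Gamma(\theta+\tau)^p$. Since $R\le E$, this choice needs only the parameters listed in the theorem. Take $\zeta=\tau^2$ as the threshold for $\omega$, and take $\nu$ from Lemma 7.

I claim that, for every $j$ and every $y\in\{0,\nu,2\nu,\dots\}$,

$$J(F_j(y))\ge I-\Gamma y^p. \tag{3}$$

Argue by induction on $y$. For small $\eta$ all values exceed $-\nu$. The set $\{v_k\le y+3\zeta,\ L_k\le y-\tau\}$ is therefore covered by the sets

$$\{v_k\le y+3\zeta,\ \ y'-\nu\le L_k\le y'\},$$

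where $y'$ runs over the grid points in $[0,\,y-\tau/2]$. If there are no such points, the set is empty and Lemma 7 gives (3). This includes $y=0$.

Otherwise write $\Delta=y-y'\ge\tau/2$, so that $\zeta\le2\tau\Delta$. By Lemma 6 and the induction hypothesis, the second term in Lemma 7 is at least the minimum over $y'$ of

$$I-\Gamma y'^p-(\Delta+4\zeta)^p-C_1\zeta^p\ \ge\ I-\Gamma(y'^p+\Delta^p)\ \ge\ I-\Gamma y^p .$$

This proves (3).

Cover $\{v_i\le\theta\}$ in the same way, using grid points $y'\le\theta+\nu$. Lemma 6 and (3) give

$$J(v_i\le\theta)\ge\min_{y'}\big\{I-\Gamma y'^p-(\theta+\nu-y')^p\big\}\ge I-\Gamma(\theta+\nu)^p>0 .$$

Hence $\int v_i\,d\mu\ge\theta-o(1)$ uniformly in $\beta$ and $\mu$. Lemma 1 completes the proof. ∎

The bound is uniform in $\beta$. It does not matter whether the noise vanishes before the learners become patient, after, or at the same time.

## 4. Dilemmas and oligopolies

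In an *$n$-player dilemma*, each player cooperates or defects, defection is dominant, and nobody is hurt when another player switches to cooperation. The payoffs may be asymmetric. Let $a^S$ be the profile in which exactly the players in $S$ cooperate. For $S\neq\emptyset$, put $\rho(S)=\min_{i\in S}e_i(a^S)$.

**Corollary 1.** *Suppose that $S^*$ uniquely maximizes $\rho(S)$ and that $\rho(S^*)>0$. Fix any learning rates. Under the power rule with $p$ large enough, the long-run frequency with which all of $S^*$ cooperates tends to one as $\eta\to0$. In a two-player prisoner's dilemma this holds for every rule satisfying Assumption 1.*

*Proof.* Universal defection is a punishing profile, and $R\ge\kappa_1\rho(S^*)$. Given a block $B\neq A$, let $S$ be the set of players who can only cooperate in it. If $S$ is empty, then $D(B)\le0$. Otherwise $D(B)\le\rho(S)$.

For large $p$, Theorem 1 allows a positive $\theta$ above every $\rho(S)$ with $S\ne S^*$. Every block of depth above $\theta$ then has $S=S^*$. In the two-player dilemma, $\rho(S)<0$ for both singletons, so any small $\theta>0$ will do. ∎

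In Dolgopolov's undiscounted logit model, one slow learner can prevent cooperation. Here no fixed learning rate does so once the learners are patient enough.

A game is *symmetric aggregative* if the players have the same action set and

$$\pi_i(a)=f\Big(a_i,\sum_{j\ne i}\psi(a_j)\Big),$$

with $f$ nonincreasing in its second argument. Examples are Cournot competition with nonincreasing inverse demand, and Bertrand competition with logit, CES or linear demand, constant marginal cost and prices at or above cost.

**Lemma 8.** *Every two-player game is balanced. Every symmetric aggregative game with equal weights is balanced and has a punishing profile.*

*Proof.* With two players, $h_j$ is the opponent's maximin gain, which is zero.

In a symmetric game, if $k$ plays $b$ and $j$ plays $x_k$, then $k$ gains $e_j(b,x)$. Thus $h_j(x)\le\max_be_j(b,x)$. Among the profiles with $h_j(x)\ge\ell$, if there are any, take one with the largest aggregate. A best reply $b^*$ to it gains at least $\ell$ against all of them. Finally, the profile in which everybody maximizes $\psi$ is punishing. ∎

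**Corollary 2.** *In any two-player game, under exact rules and Assumption 2 with tolerance $\varepsilon$, sufficiently patient learners almost surely earn long-run payoffs of at least*

$$d_i+w_i(\rho-2\varepsilon-C_*\beta).$$

*Proof.* Apply Theorem 2, Lemma 8 and (1). ∎

Suppose that there is a punishing profile and that $(\rho,\rho)$ is Pareto efficient in the convex hull of the gain vectors. Average gains lie in that hull, so they converge to $(\rho,\rho)$ as $\eta,\beta\to0$. This is Kalai's proportional solution, with the maximin payoffs as the threat point and weights proportional to $\sigma_i(1-\delta_i)$. The noisier or less patient algorithm has the larger weight.

**Corollary 3.** *Consider a symmetric aggregative game with equal weights, any number of firms and any learning rates, under Assumption 1. Let $d$ be the maximin profit. Let $a^*$ be the most profitable common action, with profit $\pi^*$ per firm. Let $1\le m<|A_i|$ be such that at least $m$ actions satisfy $\psi\le\psi(a^*)$. For every $\varepsilon>0$, if $\eta$ and $\beta$ are small enough, then from any initial Q-values every firm almost surely earns a long-run profit of at least*

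$$d+\kappa_m(\pi^*-d)-\varepsilon .$$

*Under exact rules this is $\pi^*-\varepsilon$. If in addition $(a^*,\dots,a^*)$ is the unique maximizer of total profit, its long-run frequency tends to one as $\eta,\beta\to0$.*

*Proof.* Give each firm $m$ such actions, including $a^*$. In this block $a^*$ guarantees $\pi^*$, so $w_iR\ge\kappa_m(\pi^*-d)$. Apply Theorem 2 and Lemma 8. For the last claim, average total profit approaches its maximum, while every other profile falls short by a fixed amount. ∎

Probit learners thus capture at least $1/\sqrt2$ of the gain from the best common price. If the grid has a price below that one and $m$ prices at or above it, they capture at least $\sqrt{m/(m+1)}$.

Exact symmetry is not essential. Changing all gains by at most $\omega/2$ turns a balanced game into an $\omega$-balanced one. Theorem 2 therefore covers small differences in costs, demands and weights, as long as a punishing profile remains.

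The last result shows that the tail condition is sharp.

**Proposition 1.** *Under the logit rule, the conclusion of Corollary 2 fails in the following game, which has a punishing profile.*

| | accept | reject |
|---|---|---|
| keep | $3,\ 0$ | $0,\ -121$ |
| share | $2,\ 1$ | $0,\ -121$ |

*Proof.* Take $\alpha_i=\sigma_i=r_i=1$ and zero initial Q-values, and write $\delta=1-\eta$. Then $d_1=d_2=0$, the profile (keep, reject) is punishing, and $\rho=1$. I show that player 2's expected average payoff is eventually at most $0.6+\beta$ when $\eta$ is small.

Let $\Delta=Q_2^{\rm accept}-Q_2^{\rm reject}$. Since $0\le\max Q_2\le1/\eta$, accepting sets $Q_2^{\rm accept}$ to at least $\max Q_2+\pi_2-1$. So acceptance leaves $\Delta\ge-1$, lowers $\Delta$ by at most one against keep, and does not lower it against share. A rejection then sets $\Delta\ge120$.

Number the periods in which player 1 keeps by $t=1,2,\dots$. Call a rejection at $t$ *early* if one of the previous 60 such periods also had a rejection. In that case $\Delta\ge60$, so an early rejection has conditional probability at most $e^{-60/\beta}$. The other rejections are at least 60 apart in this numbering.

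Let $x_t$ be the value $\eta Q_1^{\rm keep}$ after the $t$-th keep. Then $x_t\ge\delta x_{t-1}+\eta\pi_1$, so

$$x_t\ge3(1-\delta^t)-\frac{3\eta}{1-\delta^{60}}-3\eta W_t,\qquad W_t=\sum_{l\le t}\delta^{t-l}\,\mathbf 1\{\text{early rejection at }l\}.$$

By convexity of the exponential and successive conditioning,

$$\mathbb E\,e^{60W_t/\beta}\le\prod_{l\le t}(1+\delta^{t-l})\le e^{1/\eta}.$$

Hence $\Pr(\eta W_t\ge1/12)\le e^{-4/(\eta\beta)}$. For small $\eta$ we have $3\eta/(1-\delta^{60})\le0.1$. It follows that $\Pr(x_t<2.5)\le e^{-4/(\eta\beta)}$ for all large $t$.

Player 1's Q-values lie in $[0,3/\eta]$, so the conditional expected wait until her next keep is at most $2e^{3/(\eta\beta)}$. The expected long-run fraction of all periods with $v_1<2.5$ is therefore at most $2e^{-1/(\eta\beta)}$.

Under logit with two actions, the mean gap of the action played is at most $\eta\beta$. By (2), the lower limit of player 1's expected average payoff is at least $2.5-5e^{-1/\eta}-\beta$. Since $\pi_1+\pi_2\le3$, the bound on player 2 follows. By Fatou's lemma it rules out an almost sure guarantee close to one. ∎

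## 5. Conclusion

For patient Q-learners with thin-tailed exploration, the payoff information that matters is what coalitions can guarantee. The profit from deviating, which is central to repeated games, does not restrict the agreements that can form. With a punishing profile and exact rules, the limiting guarantee in a balanced game is also independent of the learning rates. The exploration rule, by contrast, is decisive. In the same prisoner's dilemma, ε-greedy learners defect as their noise vanishes (Xu and Zhao, 2026), while the learners of Corollary 1 cooperate.

These are statements about the very long run. The agreements constructed in Lemma 5 last for times exponential in $(\eta\beta)^{-p}$, and I make no claim about the horizons used in simulations. In unbalanced games, Theorem 1 identifies the coalition sharply only for large $p$, and it does not describe what the outsiders do among themselves. Exact selection in those games for moderate $p$, and the corresponding theory for learners with memory, are not settled here.

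## References

Askenazi-Golan, G., D. Mergoni Cecchelli, E. Plumb and C. Possnig (2024). The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem. arXiv:2411.12725.

Aumann, R. (1961). The core of a cooperative game without side payments. *Transactions of the American Mathematical Society* 98.

Banchio, M. and G. Mantegazza (2022). Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Bertrand, Q., J. Duque, E. Calvano and G. Gidel (2025). Self-play Q-learners can provably collude in the iterated prisoner's dilemma. *ICML*.

Bian, J. and K.-S. Jun (2022). Maillard sampling: Boltzmann exploration done optimally. *AISTATS*.

Breiman, L. (1960). The strong law of large numbers for a class of Markov chains. *Annals of Mathematical Statistics* 31.

Calvano, E., G. Calzolari, V. Denicolò and S. Pastorello (2020). Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review* 110.

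Dolgopolov, A. (2024). Reinforcement learning in a prisoner's dilemma. *Games and Economic Behavior* 144, 84–103. Working paper version, November 2021.

Dutta, B. and D. Ray (1989). A concept of egalitarianism under participation constraints. *Econometrica* 57.

Ellison, G. (2000). Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. *Review of Economic Studies* 67.

Farrell, J. and S. Scotchmer (1988). Partnerships. *Quarterly Journal of Economics* 103.

Jindani, S. (2022). Learning efficient equilibria in repeated games. *Journal of Economic Theory* 205.

Kalai, E. (1977). Proportional solutions to bargaining situations: interpersonal utility comparisons. *Econometrica* 45.

Karandikar, R., D. Mookherjee, D. Ray and F. Vega-Redondo (1998). Evolving aspirations and cooperation. *Journal of Economic Theory* 80.

Liu, H., Z. Xu and W. Zhao (2026). Memory-based algorithmic collusion. arXiv:2612.18408.

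Marden, J., H. P. Young and L. Pao (2014). Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization* 52.

Newton, J. and R. Sawa (2015). A one-shot deviation principle for stability in matching problems. *Journal of Economic Theory* 157.

Sarin, R. and F. Vahid (1999). Payoff assessments without probabilities: a simple dynamic model of choice. *Games and Economic Behavior* 28.

Waltman, L. and U. Kaymak (2008). Q-learning agents in a Cournot oligopoly model. *Journal of Economic Dynamics and Control* 32.

Wang, H. and M. Wu (2026). How learning selects equilibria and when it leads to collusion. arXiv:2610.36306.

Xu, Z. and W. Zhao (2026). Memoryless algorithmic collusion: sure to fail, slow to fall. arXiv:2409.01147, version of August 2026.

Young, H. P. (1998). Conventional contracts. *Review of Economic Studies* 65.
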